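# Which Scores Suffice for Quickest Change Detection in Markov Transition Kernels?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Banerjee and Tarokh proposed detecting a change in a high-dimensional Markov kernel from the conditional score $\nabla_y\log p(y|x)$, without likelihoods. We determine what this information can achieve. At mean time to false alarm $\gamma$, the likelihood-based delay is about $\log\gamma/I$, where $I$ is the Kullback–Leibler rate. We construct smooth, uniformly ergodic kernels with arbitrarily large $I$ on which every detector based on conditional scores has delay of order $\gamma$, as if it ignored the data. This holds for $\gamma$ up to exponential in the dimension, even with exponentially many score evaluations per observation and exponentially many precomputed bits. For such detectors we find the first-order minimax delay exactly. It is governed by the conditional Fisher divergence and is attained by a curvature-corrected Hyvärinen CUSUM. Finally, adding the backward and marginal scores restores the likelihood-based delay at polynomial cost, while adding only one of them does not.

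## I. Introduction

Quickest change detection seeks an alarm soon after the law of a data stream changes, subject to a mean time to false alarm of at least $\gamma$. When likelihoods are available, the CUSUM rule [1] attains the asymptotically optimal delay $\log\gamma/I$, where $I$ is the Kullback–Leibler (KL) rate [2]–[4].

High-dimensional likelihoods are often intractable. Wu et al. [5] therefore built a CUSUM from the Hyvärinen score [6], which needs no normalizing constant. Later work reduced the resulting loss of efficiency through estimates of the normalizing constants [7], diffusion matrices [8] and integration over noise levels [9]. These results concern independent observations.

Chen, Banerjee and Tarokh [10] extended the score-based method to Markov processes, building on the analysis in [11]. They learn $\nabla_y\log p(y|x)$ from consecutive pairs and bound false alarms and delay under Doeblin's condition. Their work leaves open whether the resulting rule is optimal, and whether a better use of conditional scores could attain the delay $\log\gamma/I$.

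Dependence changes the answer. For independent data, scores determine the log-likelihood ratio up to one number, which can be computed in advance. For Markov data, integrating the conditional score leaves an unknown function of the previous state, as in doubly intractable inference [12]. We show that this function can conceal a change almost completely.

Our contributions are as follows.

- **An exponential barrier.** There are smooth, rapidly mixing kernels on which the likelihood-based delay is $O(\log\gamma)$, but every detector with subexponential access to conditional scores has delay $\Omega(\gamma)$ (Theorem VIII.3(a)).
- **The minimax delay for conditional scores.** It is $(2\Lambda/F)\log\gamma$ to first order, however large $I$ is. Here $F$ is the conditional Fisher divergence and $\Lambda$ is a curvature bound (Theorem VIII.4). A correction of the statistic in [10] attains it. The threshold of this rule is $\log\gamma$ and involves no mixing constants.
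- **The scores needed for full efficiency.** The forward, backward and marginal scores together attain the KL rate, to any accuracy, at polynomial cost (Theorem VI.2). Omitting either of the last two can cost an arbitrarily large factor (Theorem VIII.3(b),(c)).

Several ingredients are known. Local score statistics are insensitive to the weights of separated modes [13], and hidden modes make sampling hard [14]. Neither fact yields our barrier, since both also apply to independent data, where no barrier exists. Our upper bounds use path integration [15] and the link between Stein operators and transport maps [16]. Our lower bounds borrow random labelling [17] and the repeated-game treatment of advice [18] from cryptography.

Sections II and III define the scores and the model. Section IV gives two stopping rules, and Sections V and VI analyze them. Section VII constructs the hard kernels, and Section VIII proves the lower bounds.

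## II. Conditional Scores and Their Properties

### A. Three Scores

Let $p(y|x)$ and $q(y|x)$ be positive $C^2$ transition densities on $\mathbb R^d$, with differentiable stationary densities $\pi_p$ and $\pi_q$. The reversed kernel of $p$ is $\overleftarrow p(x|y)=\pi_p(x)p(y|x)/\pi_p(y)$. The *forward*, *backward* and *marginal* scores of $p$ are
$$\nabla_y\log p(y|x),\qquad \nabla_x\log\overleftarrow p(x|y),\qquad \nabla_x\log\pi_p(x).$$
The forward score is the one used in [10]. The other two are targets of the same score-matching objective on the same training pairs, with the pair swapped or one entry dropped. Bayes' rule gives
$$\nabla_x\log p(y|x)=\nabla_x\log\overleftarrow p(x|y)-\nabla_x\log\pi_p(x).\tag{1}$$

### B. Divergences

Put
$$r(x,y)=\log\frac{q(y|x)}{p(y|x)},\qquad f=\nabla_y r .$$
The Jacobian $\nabla f$ and the divergence $\operatorname{div}f$ are taken in $y$. Let $\mathbb E_P$ and $\mathbb E_Q$ denote expectation over a stationary pair from $p$ and $q$. Define
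$$I=\mathbb E_Q\,r,\qquad F=\mathbb E_Q|f|^2,\qquad G=\mathbb E_Q\|\nabla f\|_{\rm HS}^2 .$$
Here $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm, and $\|\cdot\|$ will denote the operator norm. The conditional Hyvärinen score difference of [10] is
$$\Delta_H=-\operatorname{div}f-f\cdot\nabla_y\log p-\tfrac12|f|^2 .\tag{2}$$

## III. Change Point Model Formulation

Let $X_0\sim\pi_p$. Given the past, $X_n$ has density $p(\cdot|X_{n-1})$ for $n<\nu$ and $q(\cdot|X_{n-1})$ for $n\ge\nu$. For a stopping time $T\ge1$, set
$$\mathrm{ARL}=\mathbb E_\infty T,\qquad D=\sup_{\nu\ge1}\mathbb E_\nu[T-\nu+1\mid T\ge\nu].$$
This is Pollak's delay. Our upper bounds hold conditionally on every pre-change history, so all results also hold for Lorden's delay.

**Assumption III.1 (Doeblin's Condition).** For each of the two kernels, the $l$-step transition law from every state dominates $\lambda$ times a fixed probability measure, where $\lambda>0$.

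A *query* at a point $(x,y)$ returns the available scores of both kernels at that point, together with their derivatives.

**Definition III.2.** A *$U$-bounded detector* is a randomized stopping rule that makes at most $U$ adaptive queries, at points of its choice, after each observation. It starts with an advice string of at most $U$ bits, which may depend arbitrarily on $(p,q)$. Its memory and all other computation are unrestricted.

The advice covers any offline procedure whose output fits in $U$ bits, however much training data or computing time that procedure uses.

## IV. Score-Based Change Detection in Markov Processes

### A. Truncated Stopping Rule

Given increments $Z_n$ and $\gamma>1$, let $B=\sqrt{\log\gamma}$ and
$$\varphi(z)=\min\big\{B,\ \log\big(e^{-B}+(1-e^{-B})e^z\big)\big\}\in[-B,B].$$
We stop at
$$T=\inf\Big\{n\ge1:\max_{1\le k\le n}\sum_{i=k}^n\varphi(Z_i)\ge\log\gamma\Big\}.\tag{3}$$
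Both increments below are evaluated at $(x,y)=(X_{n-1},X_n)$.

### B. An Increment from Forward Scores

**Assumption IV.1 (Curvature).** Everywhere, $-\nabla_y^2\log p\preceq L\,\mathrm{Id}$ and $\|\nabla f\|\le\kappa$, with $L>0$. Moreover, $0<F<\infty$ and $\Lambda\ge L+\kappa+G/F$.

With $t=1/\Lambda$, define
$$Z^{F}=t\Delta_H+\frac{t(1-tL)}2|f|^2-\frac{t^2\|\nabla f\|_{\rm HS}^2}{2(1-t\kappa)} .\tag{4}$$
This costs one query per observation.

### C. An Increment from Three Scores

By (1), the three scores give the full gradient of $r$ in $\omega=(x,y)$. Suppose that $\|\nabla^2r\|\le H$. Fix $\eta\in(0,1/2]$ and a number $\hat r_0\in[r(0)-4\eta,\ r(0)]$.

Let $k$ be the least positive integer with $k^3\ge H^2|\omega|^4/(8\eta)$. Draw independent $\tau_i$, uniform on $((i-1)/k,\,i/k)$, and define
$$\hat R=\frac1k\sum_{i=1}^k\omega\cdot\nabla r(\tau_i\omega),\qquad Z^{KL}=\hat r_0+\hat R-\eta .\tag{5}$$
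The error $\mathcal E=r(0)+\hat R-r(\omega)$ has mean zero given $\omega$. Each of the $k$ independent terms of $\hat R$ ranges over an interval of length at most $H|\omega|^2/k^2$. Hoeffding's lemma therefore gives
$$\mathbb E[e^{s\mathcal E}\mid\omega]\le e^{s^2\eta}\qquad(s\in\mathbb R).\tag{6}$$
For independent observations $\nabla_xr=0$, so (5) then needs only forward scores.

*Remark (Calibration).* The number $\hat r_0$ can be learned from $n$ stationary pre-change transitions. By (6) and Jensen's inequality, $e^{r(0)+\hat R_j}$ has conditional mean in $[1,e^\eta]$ given the past. Its second moment is at most $e^{4\eta}\mathbb E_Pe^{2r}$. Chebyshev's inequality for martingale differences shows that
$$\hat r_0=-\log\Big(\frac1n\sum_{j=1}^ne^{\hat R_j}\Big)-2\eta$$
lies in the required interval, except with probability at most $e^{4\eta}\mathbb E_Pe^{2r}/(n\eta^2)$.

## V. Analysis of False Alarms

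**Lemma V.1 (Transport Inequality).** Let $\rho$ be a positive $C^2$ density with $-\nabla^2\log\rho\preceq L'\,\mathrm{Id}$. Let $\phi$ be a $C^1$ vector field with symmetric Jacobian and $\|\nabla\phi\|\le\alpha<1$. Then
$$\int\rho\,\exp\Big(-\operatorname{div}\phi-\phi\cdot\nabla\log\rho-\frac{L'|\phi|^2}2-\frac{\|\nabla\phi\|_{\rm HS}^2}{2(1-\alpha)}\Big)dy\le1 .$$

*Proof.* The map $y\mapsto y-\phi(y)$ is injective, so
$$\int\rho(y-\phi(y))\det(\mathrm{Id}-\nabla\phi(y))\,dy\le1.$$
Taylor's theorem gives $\log\rho(y-\phi)\ge\log\rho(y)-\phi\cdot\nabla\log\rho(y)-L'|\phi|^2/2$. For $|s|\le\alpha$ we have $\log(1-s)\ge-s-s^2/(2(1-\alpha))$. Apply this to each eigenvalue of $\nabla\phi$. ∎

**Theorem V.2 (Time to False Alarm).** With either increment (4) or (5), the rule (3) has $\mathrm{ARL}\ge\gamma$. Assumption III.1 is not needed.

*Proof.* In both cases $\mathbb E_\infty[e^{Z_n}\mid\text{past}]\le1$. For (4), use (2) and Lemma V.1 with $\rho=p(\cdot|x)$ and $\phi=tf$. For (5), use (6) and $\int e^rp\,dy=1$. The same bound then holds for $e^{\varphi(Z_n)}$.

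Let $R_0=0$ and $R_n=(1+R_{n-1})e^{\varphi(Z_n)}$. Then $R_n-n$ is a supermartingale, and $R_T\ge\gamma$ whenever $T<\infty$. If $\mathbb E_\infty T<\infty$, optional stopping and Fatou's lemma give $\mathbb E_\infty T\ge\mathbb E_\infty R_T\ge\gamma$. ∎

## VI. Analysis of Detection Delay

**Lemma VI.1.** Under Assumption III.1, suppose that $\mathbb E_QZ\ge J>0$ and $\mathbb E_QZ_+^2\le V$. Then, as $\gamma\to\infty$, the rule (3) satisfies
$$D\le\frac{\log\gamma}J+O(\sqrt{\log\gamma}),$$
with constants depending only on $J,V,l,\lambda$.

*Proof.* We have $-\log(1-e^{-B})\le1/B$ and $(z-B)_+\le z_+^2/(4B)$. Hence
$$J_B:=\mathbb E_Q\varphi(Z)\ge J-(V+4)/(4B).$$

Let $m(x)$ be the post-change mean of $\varphi(Z_n)$ given $X_{n-1}=x$, and let $Q$ be the post-change transition operator. By Doeblin's condition, $Q^jm$ has oscillation at most $2B(1-\lambda)^{\lfloor j/l\rfloor}$. Thus $\hat m=\sum_{j\ge0}(Q^jm-J_B)$ has oscillation at most $2Bl/\lambda$ and solves $\hat m-Q\hat m=m-J_B$.

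After the change, $\sum_{i=\nu}^n(\varphi(Z_i)-J_B)+\hat m(X_n)$ is therefore a martingale. Stop it when $\sum_{i=\nu}^n\varphi(Z_i)$ first reaches $\log\gamma$, by which time the alarm has sounded. The overshoot is at most $B$. Optional stopping at bounded times and monotone convergence give
$$J_BD\le\log\gamma+B+2Bl/\lambda.\qquad∎$$

**Theorem VI.2 (Detection Delay).** Let Assumption III.1 hold.

(a) If $\mathbb E_Q|f|^4<\infty$, the increment (4) gives $D\le(2\Lambda/F)\log\gamma+O(\sqrt{\log\gamma})$.

(b) If $\mathbb E_Qr^2<\infty$ and $5\eta<I$, the increment (5) gives $D\le\log\gamma/(I-5\eta)+O(\sqrt{\log\gamma})$.

The remainders depend on the stated moments and parameters, and not otherwise on the dimension.

*Proof.* (a) Put $A=-\operatorname{div}f-f\cdot\nabla_y\log q$. For $|s|\kappa<1$, let
$$W_s=sA-\frac{s^2(L+\kappa)|f|^2}2-\frac{s^2\|\nabla f\|_{\rm HS}^2}{2(1-|s|\kappa)} .$$
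Lemma V.1, applied to $q(\cdot|x)$, gives $\mathbb E_Qe^{W_s}\le1$. Using both signs of $s$ shows that $A$ is integrable. Jensen's inequality then gives $s\,\mathbb E_QA\le O(s^2)$, so $\mathbb E_QA=0$.

Since $Z^F=W_t+(t+t^2\kappa/2)|f|^2$, we obtain
$$\mathbb E_QZ^F=\frac F\Lambda\Big[1-\frac12\Big(\frac L\Lambda+\frac{G/F}{\Lambda-\kappa}\Big)\Big]\ge\frac F{2\Lambda}.$$
The inequality holds because both $\Lambda$ and $\Lambda-\kappa$ are at least $L+G/F$. Also $z_+^2\le e^z$, so $\mathbb E_Q(Z^F)_+^2\le2+5t^2\mathbb E_Q|f|^4$. Apply Lemma VI.1.

(b) Here $\mathbb E_QZ^{KL}\ge I-5\eta$ and $Z^{KL}\le r+\mathcal E$. By (6), $\mathbb E\mathcal E^2\le2\eta$. Apply Lemma VI.1. ∎

## VII. Construction of Hard Kernels

We turn a walk on a finite weighted graph into a smooth kernel. Queries to this kernel will reveal essentially only the weights of the edges that the walk has traversed. From now on the state space is $\mathbb R^{d+1}$, and asymptotic notation refers to $d\to\infty$.

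### A. Base Walk and Hidden Names

A *base model* is, for each $d$, a directed graph on a set $\mathcal S$ with $|\mathcal S|\le e^{d/20}$. Loops are allowed, and all in-degrees and out-degrees equal one positive number. The edges carry weights $g(s,s')$ with $g_*:=\max|g|=O(\sqrt d)$.

The pre-change walk chooses an outgoing edge uniformly. The post-change walk chooses it with probability proportional to $e^g$. We require both walks to satisfy Doeblin's condition with constants independent of $d$. We also require their one-step log-likelihood ratio to have second moment $O(1)$ under the stationary post-change walk.

Let $M=\lceil e^{d/40}\rceil$ and $N=|\mathcal S|M^2$. A bijection
$$h:\{1,\dots,N\}\to\mathcal S\times[M]\times[M]$$
assigns to each *name* $u$ an *identity* $h(u)$. We call its last two entries *symbols*. Draw an edge $u\to v$ of weight $g_{uv}=g(s,s')$ when
$$h(u)=(s,a,a'),\qquad h(v)=(s',a',a''),\qquad s\to s'\text{ is a base edge}.$$
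Add a vertex $0$, joined to every name in both directions by edges of weight $0$.

### B. Smooth Embedding

Let $z_0=0$. Fix points $z_1,\dots,z_N\in\{\pm7\}^d$ at pairwise Hamming distance at least $d/4$. A greedy choice supplies $e^{d/8}\ge N$ such points, by Hoeffding's inequality. Any two of $z_0,\dots,z_N$ are at least $7\sqrt d$ apart.

The *ball* and the *core* of $u$ are centred at $z_u$, with radii $3\sqrt d$ and $2\sqrt d$. The balls are disjoint. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,4]$ and to $0$ on $[9,\infty)$. Put
$$\chi_u(x)=\chi(|x-z_u|^2/d),\qquad \psi_u(x)=x\cdot z_u-|z_u|^2/2 .$$
For $i=0,1$, define
$$\ell_i(x,y)=-\frac{|x|^2+|y|^2}2+\sum_{u\to v}\chi_u(x)\chi_v(y)\big(\psi_u(x)+\psi_v(y)+i\,g_{uv}\big).\tag{7}$$
Let $p(y|x)\propto e^{\ell_0(x,y)}$ and $q(y|x)\propto e^{\ell_1(x,y)}$ on $\mathbb R^d$.

An *ideal step* from the core of $u$ chooses an edge $u\to v$ with $v\ne0$, with probability proportional to $e^{ig_{uv}}$. It then draws a point from $\mathcal N(z_v,\mathrm{Id})$ conditioned on the core of $v$. For $u\neq0$, this advances the base walk and appends an independent uniform symbol.

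**Lemma VII.1.** Let $\delta=e^{-d/50}$. The following hold for large $d$, uniformly in $h$.

1. The $y$-Hessians of $\log p$ and $\log q$ have norm $O(1)$. Also $|r|=O(\sqrt d)$, $\|\nabla^2r\|=O(d)$ and $r(0)=0$. Conditional second moments are $O(d)$.
2. From any state, the next state lies in a core with probability at least $1-\delta$. From a core, each kernel dominates $1-\delta$ times the law of its ideal step.
3. Assumption III.1 holds with constants independent of $d$, and with $(l,\lambda)=(4,1/2)$ if the base walks are i.i.d. The values of $I$ and $\mathbb E_Qr^2$ are within $o(1)$ of their base values. Moreover, $\kappa$, $G$ and $\mathbb E_Q|f|^4$ tend to $0$.
4. The density $\pi_p$ does not depend on $h$. Give each base edge a type, consisting of its weight and the multiset of weights leaving its tail. If all base vertices have the same multiset of incoming types, then $\pi_q$ does not depend on $h$.
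5. If the incoming and outgoing weights form the same multiset at each base vertex, then the backward scores are $\nabla_x\ell_0$ and $\nabla_x\ell_1$.

*Proof.* 1. At most one term of the sum in (7) is nonzero at any point. On its support, the affine factor is $O(d)$ and has gradient $O(\sqrt d)$. The cutoffs have gradients $O(d^{-1/2})$ and Hessians $O(1/d)$. So the sum has gradient $O(\sqrt d)$ and Hessian $O(1)$.

The Hessian of $\log\int e^{\ell_i}dy$ is $\mathbb E\nabla_x^2\ell_i+\operatorname{Cov}(\nabla_x\ell_i)$, which is $O(d)$. We have $|\ell_1-\ell_0|\le g_*$, and hence $|r|\le2g_*$. Also $\ell_1(0,\cdot)=\ell_0(0,\cdot)$, so $r(0)=0$. The moment bound is proved in part 2.

2. Fix $x$. Divide $e^{\ell_i}$ by $(2\pi)^{d/2}\exp\big(-|x|^2/2+\sum_u\chi_u(x)\psi_u(x)\big)$, and call the result $\tilde p(y)$. Let $\mathsf n$ be the standard Gaussian density. Then $\tilde p=\mathsf n$ on the core of $0$. Since $\psi_u\ge0$ on the ball of $u$, convexity of the exponential gives
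$$\tilde p(y)\le\mathsf n(y)+e^{g_*}\sum_{v\ge1}\mathsf n(y-z_v).$$
A standard Gaussian vector has norm above $2\sqrt d$ with probability at most $e^{-d/2}$. So $\tilde p$ has total mass at least $1/2$, and its mass outside the cores is at most $(1+Ne^{g_*})e^{-d/2}\le\delta/2$. Also $\tilde p\le\mathsf n$ for $|y|>10\sqrt d$, which gives the moment bound.

Now let $x$ be in the core of $u$. On the core of each out-neighbour $v\neq0$ we have $\tilde p(y)=e^{ig_{uv}}\mathsf n(y-z_v)$. These cores have total mass at least $Me^{-g_*}/2$. On the other cores $\tilde p\le\mathsf n$, so the remaining mass is at most $2$. Since $4e^{g_*}/M\le\delta$, the domination follows.

3. By part 2, two steps from any state reach the core of a name with probability at least $1-2\delta$. The ideal chain inherits Doeblin's condition from the base walk and forgets its symbols in two steps. This proves the first claim.

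Coupling with the ideal chain for $d$ steps shows that the two stationary pair laws are within $e^{-\Omega(d)}$ in total variation. On an ideal step from a name, $r$ equals the base log-likelihood ratio up to $O(\delta)$. Since $|r|=O(\sqrt d)$, the moment claims follow. Finally, $f$ vanishes when $y$ is in a core, while $|f|=O(1)$ and $\|\nabla f\|=O(d^{-1/2})$ everywhere.

4. The balls of the names are rotations of one another. In the ball of $v$, formula (7) involves a point $y$ only through its *local coordinates* $(|y|,\,y\cdot z_v)$. In particular, the normalizer at a point in the ball of $u$ depends only on its local coordinates and on the multiset of weights leaving $u$.

Call a density symmetric if it does not depend on $h$ and is the same function of the local coordinates on the ball of every name. Under the hypothesis, one transition preserves symmetry, because each ball receives the same number of contributions of each type. Start from $\mathsf n$ and iterate. By part 3 the limit is $\pi_q$, which therefore does not depend on $h$. For $p$ the weights play no role, and equality of the degrees suffices.

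5. By the same congruence of the balls, the hypothesis gives $\int e^{\ell_i(x,y)}dy=\int e^{\ell_i(y,x)}dy$ for every $x$. Thus $e^{\ell_i}$ is a constant multiple of the stationary pair density. ∎

We complete the construction with one independent *public coordinate* $Y_n$. It is i.i.d. Gaussian with fixed variance, and its mean changes from $0$ to a fixed $\mu$, possibly $0$. The resulting pairs of kernels on $\mathbb R^{d+1}$, indexed by $h$, form the *family* of the base model.

*Remark.* Suppose $I$ stays bounded away from $0$. By Lemma VII.1, Theorem VI.2(b) applies uniformly in $d$ and $h$. Three scores thus give delay $\log\gamma/(I-5\eta)+O(\sqrt{\log\gamma})$ on the whole family, using $O(d^{4/3})$ queries per observation on average.

## VIII. Lower Bounds on Detection Delay

In this section a query returns $\ell_0$, $\ell_1$ and all their derivatives in both variables. This supplies the forward scores and even unnormalized transition densities. If $x$ and $y$ lie in the balls of $u$ and $v$, the answer is determined by whether $u\to v$ is an edge and by its weight.

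### A. Reduction to the Visible Sequence

For a base walk $s_0,s_1,\dots$, the *visible sequence* is $(g(s_{j-1},s_j),Y_j)_{j\ge1}$. Under $\mathsf P_0$ all steps are pre-change. Under $\mathsf P_1$ the first step is pre-change and the others are post-change.

We assume there are constants $J\ge0$, $\varepsilon\in(0,1/8)$, $C_0\ge1$ and $c_0>0$ with the following property. For large $d$, every $s_0$, every $m\le e^{c_0d}$ and every event $A$ of the first $m$ visible terms,
$$\mathsf P_1(A)\le\Gamma_m\mathsf P_0(A)+\varepsilon/2,\qquad \Gamma_m=C_0e^{Jm}.\tag{8}$$
By averaging, (8) extends to randomized tests. Set
$$c=\min\{c_0/2,\ 1/3000\},\qquad U=e^{c(d+1)}.$$

Let $h$ be uniformly random. A name is *touched* once its ball contains an observation or an argument of a query. The *record* consists of all observations, coins, queries and answers so far, together with the identities of the touched names.

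By Lemma VII.1(4) and its proof, the likelihood of a record depends on $h$ only through these identities. Given the record, $h$ is therefore a uniform bijection between the remaining names and the remaining identities. This stays true if the process is restarted from a state it visited earlier.

**Lemma VIII.1 (One Block).** Let $5\le m\le U$ and $\Gamma_m\le U$. Given a record, run a detector for $m$ more observations, and suppose that at most $n=e^{d/400}$ names are touched in total. Let $a_1$ be the probability of an alarm in this block when the change occurs at its fifth observation. Let $a_0$ be the same probability with no change. Then, for large $d$,
$$a_1\le\Gamma_ma_0+\varepsilon.$$

*Proof.* Reveal $h$ only as needed. A new name touched by a query receives a uniform unused identity. A new identity reached by an ideal step receives a uniform untouched name.

Call it a *collision* when a newly drawn symbol equals any symbol drawn or revealed before it. At least $N/2$ identities are always unused, so a collision occurs with probability at most $10n^2/M$. By Lemma VII.1(2), the first step reaches a core and all later steps can be coupled with ideal steps, except with probability $m\delta$. These failure probabilities total at most $\delta_1=e^{-d/100}$.

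The first three steps and their queries have the same law in both scenarios. Barring failure, they end in the core of a name whose last symbol occurs nowhere else in the record. Condition on the record at that time, and let $s_0$ be the base state of this name.

From then on, until a failure occurs, three facts hold.

- Each observation lies in the core of a uniformly chosen untouched name, with an independent truncated Gaussian offset.
- Apart from edges to and from $0$, the only edges between touched names that involve a newly touched name join consecutive observations. This is because an edge requires a shared symbol.
- The weights of those edges are the weights in the visible sequence.

A simulator that knows the record can therefore generate the observations and answer all queries from the visible sequence and independent coins. The same simulator works in both scenarios, and it agrees with the true process except with probability $\delta_1$. Applying (8) to the simulated alarm gives
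$$a_1\le\Gamma_ma_0+\varepsilon/2+(\Gamma_m+2)\delta_1 .$$
The last term tends to $0$. ∎

**Theorem VIII.2 (Transfer).** Under (8) there is a constant $C$ with the following property for large $d$. For every $U$-bounded detector, all but a fraction $e^{-U}$ of the bijections $h$ satisfy
$$\min\{\mathrm{ARL},U\}\le CD\exp\Big(\frac{JD}{1-8\varepsilon}\Big)\tag{9}$$
simultaneously for all advice strings.

*Proof.* *Step 1: a block with few false alarms.* Suppose (9) fails for some $h$ and some advice. Put $m=\lceil D/(1-8\varepsilon)\rceil+4$ and $\Gamma=\Gamma_m$. Since $D\ge1$, a suitable choice of $C$ ensures
$$2m\Gamma/\varepsilon\le\min\{\mathrm{ARL},U\}.\tag{10}$$
For every $k$ with $\mathbb P_\infty(T>k)>0$, Markov's inequality gives
$$\mathbb P_{k+5}(T\le k+m\mid T>k)\ge8\varepsilon.\tag{11}$$

Under this change, the log-likelihood ratio of the block has conditional mean absolute value $O(m\sqrt d)$. It thus exceeds $dm$ with probability at most $\varepsilon$. Changing measure in (11) yields
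$$\mathbb P_\infty(T\le k+m\mid T>k)\ge\varepsilon e^{-dm}.\tag{12}$$

Let $S_j=\mathbb P_\infty(T>jm)$. Let $j_0$ be the first $j$ for which $S_j>0$ and the left side of (12), at $k=jm$, is at most $\varepsilon/\Gamma$. If there were no such $j$, then $\mathrm{ARL}\le m\sum_jS_j\le m\Gamma/\varepsilon$, contradicting (10). Using (12) from $j_0$ onward gives
$$\mathrm{ARL}\le m\Gamma/\varepsilon+mS_{j_0}e^{dm}/\varepsilon .$$
Hence $S_{j_0}\ge e^{-dm}$. Also $S_{j_0}\le e^{-j_0\varepsilon/\Gamma}$, so $k:=j_0m\le dU^2$.

*Step 2: histories that distinguish.* Let $\mathcal F_k$ be the detector's history up to time $k$, and put
$$\Psi=\mathbb P_{k+5}(T\le k+m\mid\mathcal F_k)-\Gamma\,\mathbb P_\infty(T\le k+m\mid\mathcal F_k).$$
Then $\Psi\le1$, and $\mathbb E_\infty[\Psi\mid T>k]\ge7\varepsilon$ by (11) and the choice of $j_0$. Therefore
$$\mathbb P_\infty(T>k,\ \Psi\ge3\varepsilon)\ge4\varepsilon e^{-dU}.\tag{13}$$

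*Step 3: replay.* Now fix an advice string and integers $k\le dU^2$ and $m\ge5$ with $m\Gamma_m/\varepsilon\le U$. Write $\Gamma=\Gamma_m$. We bound the fraction of $h$ that satisfy (13).

Draw $h$ uniformly and run $k$ pre-change steps. If $T>k$, play $R=\lceil U^4\rceil$ rounds. Each round restores the chain and the detector to their states at time $k$, tosses a fair coin, and runs $m$ steps with fresh randomness.

- On heads, the change occurs at time $k+5$, and an alarm scores $2$.
- On tails, there is no change, and an alarm scores $-2\Gamma$.

A round without an alarm scores $0$. The experiment *succeeds* if $T>k$ and the average score is at least $2\varepsilon$.

At most $6U^6\le e^{d/400}$ names are touched. By Lemma VIII.1, each score has conditional mean at most $\varepsilon$ given the record before its round. The scores lie in an interval of length at most $4\Gamma$. The Azuma–Hoeffding inequality bounds the probability of success by
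$$\exp\big(-R\varepsilon^2/(8\Gamma^2)\big)\le e^{-U^2/8}.$$

Given $h$ and $\mathcal F_k$, the scores are instead i.i.d. with mean $\Psi$. If $T>k$ and $\Psi\ge3\varepsilon$, Hoeffding's inequality gives success with probability at least $1/2$. So the fraction of $h$ satisfying (13) is at most $e^{dU-U^2/8}/(2\varepsilon)$.

There are at most $2^{U+1}(dU^2+1)U$ choices of advice, $k$ and $m$. For large $d$, the union bound over them is less than $e^{-U}$. ∎

### B. Which Scores Are Needed

**Theorem VIII.3 (Score Barriers).** In each case below there are a family as in Section VII and constants $c,C>0$. The KL rate $I$ of the family converges to a positive limit. With $U=e^{c(d+1)}$, the stated bound holds for all large $d$, every $U$-bounded detector, and all but a fraction $e^{-U}$ of the family. It holds for every advice string and every $1\le\gamma\le U$ such that $\mathrm{ARL}\ge\gamma$.

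(a) For each integer $\beta\ge2$ there is a family with $I\to\log\beta$ on which detectors using forward scores have
$$D\ge\gamma/C.$$
One can take $c=1/3000$.

(b) For each $A>0$ there is a family on which detectors using forward and marginal scores have $D\ge A\log\gamma/I-C$.

(c) The statement in (b) also holds for detectors using forward and backward scores.

A rule that ignores the data and stops with probability $1/\gamma$ at each step has $\mathrm{ARL}=D=\gamma$. So the order in (a) is exact.

*Proof.* Let $K=\lfloor c_1\sqrt d\rfloor$, where $c_1>0$ is small enough that $|\mathcal S|\le e^{d/20}$ in the model at hand. Let $\mathcal T_\beta$ be a set of tokens containing $\beta^{K^2-k^2}$ tokens with label $k$, for each integer $|k|\le K$.

The label of a uniform token has law proportional to $\beta^{-k^2}$. For a fixed integer $j$, weighting the tokens by $\beta^{2jk}$ gives a law proportional to $\beta^{-(k-j)^2}$. Up to $\beta^{-K^2+O(K)}$ in total variation, this is the original law shifted by $j$. The log-likelihood ratio is $(2jk-j^2)\log\beta+o(1)$. Under the weighted law, its mean tends to $j^2\log\beta$ and its second moment is bounded.

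We take $\mu=0$ in all three cases.

(a) A base state consists of a token of $\mathcal T_\beta$, with label $\xi$, and a number $\zeta\in[K]$. Take $c_1=(40\log\beta)^{-1/2}$. Use the complete graph with loops and the weights
$$g(s,s')=2(\xi'-\xi+\zeta)\log\beta .$$
The terms $-\xi+\zeta$ cancel on normalization. Both base walks are therefore i.i.d., the change shifts $\xi$ by $1$, and $I\to\log\beta$.

The visible weights are multiples of $\xi_j-\xi_{j-1}+\zeta_{j-1}$. Adding $1$ to every $\xi_j$ with $j\ge2$ alters only the second of these terms. The effect is the same as adding $1$ to $\zeta_1$, which is uniform on $[K]$ and appears in no other term. Hence, on $m$ terms,
$$\|\mathsf P_1-\mathsf P_0\|_{TV}\le 1/K+m\,e^{-d/40+o(d)} .$$
Thus (8) holds with $J=0$, $C_0=1$, $c_0=1/100$ and any $\varepsilon$. Theorem VIII.2 gives (a).

For (b) and (c), take $\varepsilon=1/16$. When $J>0$, (9) implies $\gamma\le C'e^{3JD}$. It therefore suffices to verify (8) with $J/I$ arbitrarily small, and to show that the additional score gives the detector nothing new.

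(b) Let $\mathcal S=\{\pm1\}\times[K]$, with states $(\xi,\zeta)$. Use the complete graph with loops and $g(s,s')=\xi\xi'+\zeta$. The products $\xi_{j-1}\xi_j$ are i.i.d. signs. They are fair before the change and have a fixed bias after it. So Doeblin's condition holds and $I$ has a positive limit.

All vertices have the same incoming types. By Lemma VII.1(4), the marginal scores do not depend on $h$, so they can be built into the detector.

The visible weights are independent, and the first has the same law under $\mathsf P_0$ and $\mathsf P_1$. For $j\ge2$, the likelihood ratio of the $j$th weight equals $1$ outside $\{0,1,K,K+1\}$. That set has probability $2/K$, and the ratio is at most $2$ on it. So the likelihood ratio of $m$ terms has $\mathsf P_1$-mean at most $e^{2m/K}$. By Markov's inequality, (8) holds for every fixed $J>0$, with $C_0=2/\varepsilon$.

(c) Fix an odd $w\ge3$. A base state consists of one token of $\mathcal T_2$ and a queue of $w-1$ tokens of $\mathcal T_{2^w}$. Step $j$ replaces the first token by an arbitrary one, with label $\xi_j$. It also removes the oldest token of the queue and appends an arbitrary one, with label $\zeta_j$. The weight of this edge is
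$$2w\log2\cdot(\xi_{j-1}+\xi_j+\zeta_{j-w+1}+\dots+\zeta_j).\tag{14}$$

Both walks draw i.i.d. tokens, so Doeblin's condition holds. The change shifts $\xi$ by $w$ and $\zeta$ by $1$, which gives $I\to(w^2+w)\log2$. Incoming and outgoing weights agree at each vertex. By Lemma VII.1(5), our queries already return the backward scores.

We now produce the same visible sequence by a cheaper shift. Let $S(z)=1+z+\dots+z^{w-1}$. The change shifts the sum in (14) by a sequence with generating function
$$\frac{z^2\big(w(1+z)+S(z)\big)}{1-z}=\frac{3z^2S(z)}{1-z}+z^2R(z).$$
Here $R(z)=(w(1+z)-2S(z))/(1-z)$ is an integer polynomial. Since $w$ is odd, $S=1+(1+z)S_1$ for an integer polynomial $S_1$.

The same visible shift therefore results from shifting the $\zeta_j$ by the coefficients of $3z^2/(1-z)+z^2R$, and the $\xi_j$ by those of $-z^2S_1R$. Apart from finitely many terms, this shifts $\zeta_j$ by $3$ and leaves $\xi_j$ unchanged.

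Outside truncation events of probability $me^{-\Omega(d)}$, the log-likelihood ratio of this shift is a sum of independent terms. The sum has mean at most $9wm\log2+O(1)$ and variance $O(m)$. Chebyshev's inequality gives (8) with $J=10w\log2$, for small $c_0$ and large $C_0$. Since $J/I\to10/(w+1)$, a large $w$ proves (c). ∎

### C. The Minimax Delay for Forward Scores

Fix $\Lambda,F_0,I_0>0$ and $V>F_0^2$. Let $\mathcal C_d$ be the class of pairs on $\mathbb R^{d+1}$ that satisfy Assumption III.1 with $(l,\lambda)=(4,1/2)$, Assumption IV.1 with this $\Lambda$, and
$$F\ge F_0,\qquad I\ge I_0,\qquad \mathbb E_Q|f|^4\le V .$$
Consider $e^{(d+1)/3000}$-bounded detectors that use forward scores and have $\mathrm{ARL}\ge\gamma$ on every pair in $\mathcal C_d$. Let $D^*(d,\gamma)$ be the infimum of their worst-case delays over $\mathcal C_d$.

**Theorem VIII.4 (Minimax Delay).** For every $I_0$,
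$$\lim_{\gamma\to\infty}\ \limsup_{d\to\infty}\ \Big|\frac{D^*(d,\gamma)}{\log\gamma}-\frac{2\Lambda}{F_0}\Big|=0 .$$

*Proof.* For the upper bound, use the increment (4), with $L$ and $\kappa$ rounded upward and supplied as advice. Rounding increases $\Lambda$ by an arbitrarily small amount. Theorems V.2 and VI.2(a) then apply uniformly over $\mathcal C_d$ and $d$.

For the lower bound, fix $L\in(0,\Lambda)$ and take the family of Theorem VIII.3(a) with $\log\beta>I_0$. Dilate its first $d$ coordinates by a constant factor, so that their curvature is at most $L$. A known dilation does not affect Theorem VIII.2. Give the public coordinate variance $1/L$ and post-change mean $\mu=\sqrt{F_0}/L$.

This coordinate has constant score difference $\sqrt{F_0}$ and KL divergence $J_0=F_0/(2L)$. By Lemma VII.1(3), the family lies in $\mathcal C_d$ for large $d$.

The laws of the visible weights are still within $o(1)$ in total variation. Over $m$ steps, the log-likelihood ratio of the public coordinate has mean at most $mJ_0$ and variance at most $2mJ_0$. Chebyshev's inequality gives (8) for every $J>J_0$ and every $\varepsilon$, with $c_0=1/100$ and a suitable $C_0$. By Theorem VIII.2,
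$$\liminf_{\gamma\to\infty}\ \liminf_{d\to\infty}\ \frac{D^*(d,\gamma)}{\log\gamma}\ge\frac{1-8\varepsilon}J .$$
Let $\varepsilon\downarrow0$, $J\downarrow J_0$ and $L\uparrow\Lambda$. ∎

## IX. Conclusion

With subexponential access to forward conditional scores, the worst-case delay is governed by the conditional Fisher divergence, and a large KL rate gives no protection. A curvature-corrected form of the statistic in [10] attains the minimax constant. This barrier is absent for independent data. For Markov data it disappears when the backward and marginal scores are both available, and neither suffices alone.

These results concern exact score evaluations. The lower bounds are query bounds, and the hard kernels have exponentially long descriptions. We have not analyzed the statistical error of learning the three scores, or detectors given denoising scores at all noise levels.

## References

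[1] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[2] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

[3] M. Pollak, "Optimal detection of a change in distribution," *Ann. Statist.*, vol. 13, 1985.

[4] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[5] S. Wu, E. Diao, T. Banerjee, J. Ding, and V. Tarokh, "Quickest change detection for unnormalized statistical models," arXiv:2302.00250.

[6] A. Hyvärinen, "Estimation of non-normalized statistical models by score matching," *J. Mach. Learn. Res.*, vol. 6, 2005.

[7] A. Adibi, S. Kulkarni, H. V. Poor, T. Banerjee, and V. Tarokh, "Asymptotically optimal change detection for unnormalized pre- and post-change distributions," arXiv:2410.14615.

[8] S. Moushegian, T. Banerjee, and V. Tarokh, "Diffusion-based hypothesis testing and change-point detection," arXiv:2506.16089.

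[9] A. Adibi, M. Maleki, S. Kulkarni, and H. V. Poor, "Quickest change detection with diffusion-integrated scores," arXiv:2610.12200.

[10] W. Chen, T. Banerjee, and V. Tarokh, "Conditional score learning for quickest change detection in Markov transition kernels," arXiv:2511.03953.

[11] H. Chen, J. Tang, and A. Gupta, "Change detection of Markov kernels with unknown pre and post change kernel," arXiv:2201.11722.

[12] I. Murray, Z. Ghahramani, and D. J. C. MacKay, "MCMC for doubly-intractable distributions," *Proc. UAI*, 2006.

[13] L. K. Wenliang and H. Kanagawa, "Blindness of score-based methods to isolated components and mixing proportions," arXiv:2008.10087.

[14] R. Ge, H. Lee, and A. Risteski, "Beyond log-concavity: Provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo," *Proc. NeurIPS*, 2018.

[15] A. Gelman and X.-L. Meng, "Simulating normalizing constants: From importance sampling to bridge sampling to path sampling," *Statist. Sci.*, vol. 13, 1998.

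[16] Q. Liu and D. Wang, "Stein variational gradient descent: A general purpose Bayesian inference algorithm," *Proc. NeurIPS*, 2016.

[17] V. Shoup, "Lower bounds for discrete logarithms and related problems," *Proc. EUROCRYPT*, 1997.

[18] K.-M. Chung, S. Guo, Q. Liu, and L. Qian, "Tight quantum time-space tradeoffs for function inversion," *Proc. FOCS*, 2020.
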